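# A short proof of the connectedness of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of a theorem of Cambini and Marchi, which extends one of Benoist. Let $V_p$ be the cone generated by a basis of $\mathbb{R}^n$. The theorem states that a nonempty, $V_p$-compact, extended sequentially strictly quasiconcave set has a nonempty connected efficient frontier. The proof moves one coordinate at a time halfway to its best attainable value. Repeating these moves gives a retraction onto the frontier, which shows that the frontier is even contractible. A separate extremal argument proves the companion results on closed frontiers.

## 1 Introduction

A classical question in multiobjective optimization is whether strict quasiconcavity makes the efficient frontier connected. Under compactness assumptions, the answer was shown to be positive by Schaible [12] for two criteria, by Daniilidis, Hadjisavvas and Schaible [6] for three, and by Hu and Sun [8] when the frontier is closed. Benoist [2] settled the general case by introducing sequentially strictly quasiconcave sets.

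Cambini and Marchi [5, Theorem 4.2] showed that, for a $V_p$-compact set $X$, Benoist's condition is needed only for pairs of efficient points. They reduce the problem to compact sets, pass from $X$ to $X-V_p$, and then apply Proposition 4.1 of [2]. The topological part of their proof is therefore the one in that 28-page paper.

Our purpose is to prove their theorem directly. We need no reduction to compact sets, no separation theorem, no induction on the number of criteria and no earlier connectedness result. The only tools are elementary properties of compact sets and the continuity of a locally uniform limit.

Section 2 fixes the notation. Section 3 constructs a retraction onto the frontier under a simple condition (R). Section 4 checks (R) in a few lines, which completes the proof. Section 5 proves the other two sufficient conditions of [5], which extend the result of Hu and Sun. Section 6 deals with general cones and vector valued functions. The last two sections are not needed for the main theorem.

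Several ideas come from earlier work. The use of continuous maps onto the frontier to prove contractibility goes back at least to Peleg [10] in the convex case; see also Luc [9]. Our iteration is a variant of Raiffa's stepwise bargaining procedure [11, 7], which repeatedly moves a point towards its ideal point. We move a single coordinate at each step, and this is what lets us do without convexity.

The closest results are those of Benoist and Popovici [4] and of Benoist [3], who proved the contractibility of the frontier of simply shaded sets in dimension three and in any dimension, respectively. What we offer is thus the proof, and contractibility is not claimed as new. The full texts of [2, 3, 4] were not available to us, so we have not compared the arguments step by step and cannot exclude common ingredients.

## 2 Definitions and preliminary results

Coordinates refer to a fixed basis $\{e^1,\dots,e^n\}$ of $\mathbb{R}^n$, and $V_p=\sum_{k}\mathbb{R}_+e^k$. We write $x\le y$ if $x_k\le y_k$ for all $k$, and $x<y$ if $x_k<y_k$ for all $k$.

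**Definition 2.1** Given $X\subset\mathbb{R}^n$ and $y\in\mathbb{R}^n$, let
$$S(y)=\{x\in X \mid x\ge y\}.$$
The set $X$ is **$V_p$-compact** if $S(y)$ is compact for every $y\in\mathbb{R}^n$. The **efficient frontier** of $X$ is
$$M=Max(X,V_p)=\{a\in X\mid S(a)=\{a\}\}.$$

The following notions come from [8], [2] and [5], respectively.

**Definition 2.2** A point $c$ **improves** the pair $(a,b)$ if, for every $k$,
$$c_k>\min\{a_k,b_k\}\ \text{ when } a_k\ne b_k,\qquad c_k\ge a_k\ \text{ when } a_k=b_k.$$
The set $X$ is called:

- (SQ) **strictly quasiconcave** if each pair of distinct points $a,b\in X$ is improved by some $c\in X\setminus\{a,b\}$;
- (SSQ) **sequentially strictly quasiconcave** if, for all $a,b\in X$, there is a sequence $c^i\to a$ of points of $X$ improving $(a,b)$;
- (ESSQ) **extended sequentially strictly quasiconcave** if such a sequence exists for all $a,b\in M$.

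We need one standard fact.

**Property 2.1** *If $X$ is $V_p$-compact, then for every $x\in X$ there is $a\in M$ with $a\ge x$.*

**Proof** Let $a$ maximize the sum of the coordinates on the compact set $S(x)$. Any other point of $S(a)$ would lie in $S(x)$ and have a larger sum. □

## 3 A halving approach

In this section $X$ is nonempty and $V_p$-compact. Put
$$\Omega=\{y\in\mathbb{R}^n\mid y<x \text{ for some } x\in X\},\qquad D=M\cup\Omega .$$
For $y\in D$ the set $S(y)$ is nonempty and compact. Its **ideal point** $u(y)$ is given by
$$u_k(y)=\max\{x_k\mid x\in S(y)\},\qquad k=1,\dots,n.$$
Thus $y\le x\le u(y)$ for all $x\in S(y)$. Moreover $u(z)\le u(y)$ when $z\ge y$, and $u(a)=a$ when $a\in M$.

Quasiconcavity will enter only through the following condition.

> **(R)** For every $y\in\Omega$, every $k$ and every $t<u_k(y)$, there is $c\in X$ with $c>y$ and $c_k>t$.

The next lemma is the usual argument for Berge's maximum theorem.

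**Lemma 3.1** *If $X$ is nonempty, $V_p$-compact and satisfies (R), then $u$ is continuous on $D$.*

**Proof** Fix $k$ and let $y^i\to y$ in $D$. Choose $x^i\in S(y^i)$ with $x^i_k=u_k(y^i)$. If $z$ is a lower bound of the sequence $\{y^i\}$, all the $x^i$ lie in the compact set $S(z)$, and their cluster points lie in $S(y)$. Hence $\limsup u_k(y^i)\le u_k(y)$.

If $y\in M$, then $u_k(y^i)\ge y^i_k\to y_k=u_k(y)$. If $y\in\Omega$ and $t<u_k(y)$, the point $c$ given by (R) lies in $S(y^i)$ for large $i$, so that $u_k(y^i)>t$. In both cases $\liminf u_k(y^i)\ge u_k(y)$. □

**Theorem 3.1** *If $X$ is nonempty, $V_p$-compact and satisfies (R), then there is a continuous map $r:D\to M$ which fixes every point of $M$. Furthermore, $M$ is nonempty, path connected and contractible.*

**Proof** For $y\in D$ define
$$g(y)=u(y)-y\ge0,\qquad T_k(y)=y+\tfrac12\,g_k(y)\,e^k\ge y .$$
These maps are continuous by Lemma 3.1, and $T_k$ fixes the points of $M$. If $y\in\Omega$, then $g_k(y)>0$, and (R) with $t=y_k+\frac12g_k(y)$ gives $c\in X$ with $c>T_k(y)$. Hence $T_k$ maps $D$ into $D$.

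Since $u(T_k(y))\le u(y)$, we have
$$g(T_k(y))\le g(y)-\tfrac12\,g_k(y)\,e^k .$$
In words, $T_k$ at least halves the $k$-th component of $g$ and increases none of the others. The iterates of $T=T_n\circ\dots\circ T_1$ therefore satisfy $g(T^j(y))\le2^{-j}g(y)$, and so
$$0\le x-T^j(y)\le 2^{-j}g(y)\qquad\text{for all } x\in S(T^j(y)). \tag{3.1}$$

The sets $S(T^j(y))$, $j\ge0$, are nonempty, compact and nested, and their diameters tend to zero by (3.1). Let $r(y)$ be their unique common point. Any $x\in X$ with $x\ge r(y)$ also belongs to all these sets, so it equals $r(y)$. Thus $r(y)\in M$. For $a\in M$ we have $r(a)\in S(a)=\{a\}$.

The map $g$ is continuous, hence locally bounded. So (3.1) with $x=r(y)$ shows that $T^j\to r$ locally uniformly on $D$, and $r$ is continuous.

Finally, $M\neq\emptyset$ by Property 2.1. Given $a,b\in M$, define $m$ by $m_k=\min\{a_k,b_k\}-1$. The broken line $[a,m]\cup[m,b]$ lies in $D$, because each of its points other than $a$ and $b$ is $<a$ or $<b$. Its image under $r$ is a path in $M$ from $a$ to $b$. If each segment is traversed affinely in time $1/2$, this path is jointly continuous in $a$ and in the time. Keeping $b$ fixed, we obtain a contraction of $M$ to $b$. □

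## 4 Connectedness for $V_p$-compact sets

We can now prove Theorem 4.2 of [5]. Since (SSQ) implies (ESSQ), it contains Theorem 4.1 of [2].

**Theorem 4.1** *Let $X\subset\mathbb{R}^n$ be nonempty, $V_p$-compact and extended sequentially strictly quasiconcave. Then $Max(X,V_p)$ is nonempty and connected. In fact it is path connected and contractible.*

**Proof** By Theorem 3.1 it suffices to check (R). Let $y\in\Omega$ and $t<u_k(y)$. Property 2.1 gives $a,b\in M$ with
$$a\ge y,\qquad a_k>t,\qquad b>y .$$
Every point $c$ improving $(a,b)$ satisfies $c>y$. Indeed, $c_l>\min\{a_l,b_l\}\ge y_l$ if $a_l\ne b_l$, and $c_l\ge b_l>y_l$ if $a_l=b_l$. By (ESSQ), such a point can be chosen in $X$ so close to $a$ that $c_k>t$. □

This completes the proof of the main result. A classical example (see [1]) explains why the retraction is defined on $D$ rather than on $X$ or $X-V_p$.

**Example 4.1** Let $V_p=\mathbb{R}^3_+$, and let $X$ be the convex hull of the disc $\{x\mid x_1^2+x_2^2\le1,\ x_3=0\}$ and the point $(1,0,1)$. Being compact and convex, $X$ satisfies the assumptions of Theorem 4.1. The points $(\cos\theta,\sin\theta,0)$ with $0<\theta\le\pi/2$ are efficient, while $(1,0,0)$ is not. Hence $M$ is not closed, and it cannot be a retract of any closed subset of $\mathbb{R}^3$. □

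## 5 Connectedness for closed frontiers

Theorems 4.4 and 5.1 of [5] assume strict quasiconcavity, so the improving point need not be close to $a$. In exchange, the frontier is closed and an extremal pair of points is available. Max-min arguments are traditional in this subject, and we include this one for completeness.

**Lemma 5.1** *Let $X\subset\mathbb{R}^n$, and suppose that $M=Max(X,V_p)$ is $V_p$-compact. If every pair of distinct points of $M$ is improved by a point of $M-V_p$, then $M$ is connected.*

**Proof** Suppose that $M=A\cup B$, with $A$ and $B$ nonempty, disjoint and closed in $M$. Choose $z$ below a point of $A$ and below a point of $B$. The sets $A_z=A\cap(z+V_p)$ and $B_z=B\cap(z+V_p)$ are nonempty and compact. Let $(a,b)$ maximize
$$\varphi(a,b)=\sum_{k=1}^n\min\{a_k,b_k\}$$
on $A_z\times B_z$.

A point above an improving point is again improving, so some $c\in M$ improves $(a,b)$. Then $c\ge z$, and by symmetry we may assume $c\in A_z$. For every $k$,
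$$\min\{c_k,b_k\}\ge\min\{a_k,b_k\}.$$
Since $b$ is efficient and $a\ne b$, there is an index $k$ with $a_k<b_k$. For this index $c_k>a_k$, and the inequality above is strict. Thus $\varphi(c,b)>\varphi(a,b)$, a contradiction. □

**Theorem 5.1** *Let $X\subset\mathbb{R}^n$. The set $M=Max(X,V_p)$ is nonempty and connected in each of the following cases:*

*(i) $X$ is nonempty, $V_p$-compact and strictly quasiconcave, and $M$ is closed;*

*(ii) $M$ is nonempty and $V_p$-compact, and $M-V_p$ is strictly quasiconcave.*

**Proof** In case (ii), Lemma 5.1 applies directly. In case (i), $M$ is a closed subset of a $V_p$-compact set, so it is $V_p$-compact. Property 2.1 gives $M\ne\emptyset$ and $X\subset M-V_p$, and Lemma 5.1 applies again. □

## 6 Concluding remarks

**General cones.** We did not use the reduction to compact sets in [5, Theorem 3.1], but it also has a brief proof. Let $V$ be a closed, convex, pointed cone with nonempty interior, and read Definition 2.1 with $S(z)=X\cap(z+V)$. Assume that $X$ is nonempty and $V$-compact and that every nonempty $S(z)$ has a connected frontier. The claim is that $Max(X,V)$ is nonempty and connected.

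Nonemptiness follows as in Property 2.1, using a linear form positive on $V\setminus\{0\}$. Since $V+V\subset V$, we have
$$Max(S(z),V)=(z+V)\cap Max(X,V).$$
Any two efficient points belong to this connected set when $z=-tv$, with $v\in int(V)$ and $t$ large. The claim follows.

**Simply shaded sets.** Theorem 3.1 also applies to sets of the kind studied in [3, 4]. Let $X=X-V_p$ be nonempty and $V_p$-compact, so that $\Omega=int(X)$. Suppose that, whenever $z\le a$ are distinct boundary points of $X$, the half-line from $a$ through $z$ lies in the boundary.

For $y\in\Omega$, the point $a=y+(u_k(y)-y_k)e^k$ is a boundary point and $[y,a]\subset X$. No point strictly between $y$ and $a$ is on the boundary, since otherwise $y$ would be too. All these points therefore lie in $\Omega$, which gives (R). Hence $M$ is contractible.

**Vector valued functions.** The question recalled in the Introduction is answered as follows.

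**Corollary 6.1** *Let $C\subset\mathbb{R}^m$ be nonempty, compact and convex, and let $f:C\to\mathbb{R}^n$ be continuous. Suppose that, for all $k$, all $x,x'\in C$ and all $\lambda\in(0,1)$,*
$$f_k((1-\lambda)x+\lambda x')\ge\min\{f_k(x),f_k(x')\},$$
*with strict inequality when $f_k(x)\ne f_k(x')$. Then $Max(f(C),V_p)$ is nonempty and contractible.*

**Proof** The set $f(C)$ is compact. The points $f((1-\lambda)x+\lambda x')$ improve $(f(x),f(x'))$ and tend to $f(x)$ as $\lambda\to0$. So Theorem 4.1 applies. □

Corollary 6.1 of [5] concerns a continuous function $f$ on a nonempty closed set $C$. It assumes that $Max(f(C),V_p)$ is nonempty and $V_p$-compact, and that every pair of distinct efficient values is improved by a third value of $f$. Lemma 5.1 gives connectedness if, in addition, every value of $f$ lies below an efficient value. The next example shows that some additional assumption is needed.

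**Example 6.1** Let $V_p=\mathbb{R}^2_+$ and $C=\{-2,-1\}\cup[0,+\infty)$. Put
$$f(-2)=(0,1),\qquad f(-1)=(1,0),\qquad f(t)=\left(\tfrac12-\tfrac14e^{-t}\right)(1,1)\ \text{ for } t\ge0.$$
The frontier of $f(C)$ is $\{(0,1),(1,0)\}$. It is compact and disconnected, although $f(0)$ improves its two points. □
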